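\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dv}{d_{\mathrm{v}}}
\newcommand{\dc}{d_{\mathrm{c}}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\sloppy

\title{Explicit Non-binary Cluster LDPC Codes with Optimal Distance and List Decoding Radius for Their Column Weight and Design Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest normalized symbol distance and list decoding radius of long non-binary cluster low-density parity-check (LDPC) codes with column weight $\dv\ge2$ and design rate $R$, when the check degree and the cluster size may be arbitrarily large constants.
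Both equal $(1-R)^{\dv/(\dv-1)}$.
Explicit regular codes come within any $\varepsilon>0$ of this value, with list size $\lceil 2/\varepsilon\rceil$ and a deterministic polynomial-time list decoder whose exponent depends on $\dv$, $R$ and $\varepsilon$.
For column weight two, this is four times the distance and radius given by the usual expander code bound.
The clusters are chosen independently of the graph.
On every Tanner graph of bounded degree, they let the linear programming decoder correct all symbol error patterns that satisfy Hall's condition with a factor slightly larger than two.
\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes originate with Gallager \cite{Gallager}, and Tanner \cite{Tanner} extended them by placing a short code at each check node.
In the non-binary cluster LDPC codes of Savin and Declercq \cite{SD}, a variable node carries $r$ bits, a check node imposes $p\ge r$ binary equations, and an edge is labeled by a full-rank $p\times r$ matrix called a {\it cluster}.
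Their attraction is that column weight two, the sparsest useful choice, is compatible with linear minimum distance.

Nozaki, Maehara, Kasai and Sakaniwa \cite{NMKS} computed the average weight distribution for random clusters.
They deduced that the $(2,\dc)$-regular ensemble has positive normalized typical minimum distance when $\dc-1<(2^p-1)/(2^r-1)$.
In their numerical example this quantity first rises and then falls as the clusters grow.
This leaves three questions.
How large can the distance be for a given column weight?
Which clusters attain it?
How many errors can then be corrected efficiently?

The known explicit answers come from expander codes.
Sipser and Spielman \cite{SS}, Z\'emor \cite{Zemor} and Roth and Skachek \cite{RS} treated column weight $\dv=2$, and Bilu and Hoory \cite{BH} treated larger $\dv$.
With maximum distance separable local codes and design rate $R$, their analysis gives normalized distance close to
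\begin{equation}
 \bigl((1-R)/\dv\bigr)^{\dv/(\dv-1)}. \label{eq:old}
\end{equation}
For $\dv=2$, Srivastava and Tulsiani \cite{ST} and Jeronimo and Singh \cite{JS} list decode up to this value, and linear programming (LP) decoding is known to reach a quarter of it \cite{FS,Skachek}.
Barg, Mazumdar and Z\'emor \cite{BZ,BMZ} showed by ensemble averaging that random codes on graphs and hypergraphs beat bounds of the type \eqref{eq:old}.
Explicit codes based on the Alon--Edmonds--Luby transformation approach the list decoding capacity $1-R$ \cite{JMST,GGH}, but the transformation uses degrees that grow as the gap closes.

In this paper, we answer the three questions for symbol distance, allowing the check degree and the cluster size to be large constants.
The factor $\dv$ in the base of Eq.~\eqref{eq:old} can be removed.
We construct explicit $(\dv,\dc)$-regular codes whose distance and polynomial-time list decoding radius both approach
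\begin{equation}
 \Delta:=(1-R)^{\dv/(\dv-1)} \label{eq:Delta}
\end{equation}
(Theorem \ref{the:main}).
No long code of column weight $\dv$ and design rate $R$ exceeds $\Delta$ in either respect (Theorem \ref{the:upper}).
We also show that on {\it every} Tanner graph of bounded degree, the same kind of clusters lets the LP decoder correct all adversarial error patterns that satisfy Hall's condition with a factor slightly larger than two (Theorem \ref{the:lp}).

The loss in Eq.~\eqref{eq:old} arises because every nonzero symbol is counted at all of its checks.
We split a symbol into polynomials and shift them differently for different checks, so that almost every leading term is counted at only one check.
The resulting inequality (Theorem \ref{the:rank}) holds for subspaces as well as for single words.
Its proof is local, so it also holds for the fractional solutions of convex relaxations, and this is what makes decoding possible.

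Several ideas are borrowed.
The shifts form a spatial coupling \cite{FZ,KRU} inside each cluster.
Coupling was applied to large alphabets in \cite{TKS} and to orientations of random hypergraphs in \cite{Walzer}, and shift-and-add checks appear in zigzag codes \cite{SG}.
Chatterjee et al.\ \cite{CGGRT} (see also \cite{KS}) gave explicit block matrices whose rank detects Hall's condition, with blocks that grow with the graph.
Subspace designs are due to Guruswami and Xing \cite{GX}, and our list size argument is that of Chen and Zhang \cite{CZ}.
Tracking kernels of a small subspace across an expander is also done in \cite{GGH}.
Our list decoder follows the semidefinite programming framework of Jeronimo et al.\ \cite{JST,JMST}, with the conditioning technique of \cite{BRS,RT}, applied along walks as in \cite{AJQST}.

Section \ref{sec:pre} fixes the notation.
Section \ref{sec:cl} constructs the clusters and analyzes them on arbitrary graphs.
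Section \ref{sec:as} proves the optimal tradeoff and gives numerical values.

\section{Preliminaries \label{sec:pre}}
\subsection{Non-binary Cluster LDPC Code}
We write $[a;b]$ for the set of integers from $a$ to $b$.
A Tanner graph is a simple bipartite graph without isolated nodes, with $N$ variable nodes $v$ and $M$ check nodes $u$.
The neighborhood of a node or of a set of nodes is denoted by $\Nb(\cdot)$.
The {\it column weight} is the largest degree of a variable node.

Each edge carries a $p\times r$ binary matrix $h_{u,v}$ of rank $r$.
The {\it local code} of a check node $u$ is
\begin{equation*}
 C_u:=\Bigl\{({\bs x}_v)_{v\in\Nb(u)}\in(\F^r)^{\Nb(u)} \Bigm| {\textstyle\sum_{v\in\Nb(u)}}h_{u,v}{\bs x}_v={\bs 0}\Bigr\}.
\end{equation*}
The code $C$ consists of the words ${\bs x}\in(\F^r)^N$ whose restriction to $\Nb(u)$ lies in $C_u$ for every $u$.
Its {\it design rate} is $1-pM/(rN)$, which is a lower bound on its rate.
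Throughout, $\dist({\bs x},{\bs y})$ counts the symbols in which two words differ, and all distances and errors are measured in symbols.

\subsection{Pseudo-codewords and LP Decoder}
A {\it pseudo-codeword} specifies the law of a random word $X_u\in C_u$ for each $u$, and the law of a random symbol $X_v\in\F^r$ for each $v$.
For each edge, the $v$-coordinate of $X_u$ must have the same law as $X_v$.
No joint law is assumed.
A codeword is identified with the pseudo-codeword made of point masses.

Let ${\bs y}$ be a received word in which the symbols of a set $F$ are erased.
The {\it LP decoder} \cite{FWK} minimizes $\sum_{v\notin F}\Pr[X_v\ne{\bs y}_v]$ over all pseudo-codewords.
When the degrees and $r$ are bounded, this is a linear program of size $O(N)$.

We need the same notion for subspaces.
Let $\Lambda$ be a vector space over $\F$.
A {\it consistent family on $\Lambda$} specifies the law of a random linear map $\Phi_u:\Lambda\to C_u$ for each $u$, and the law of a random linear map $\Phi_v:\Lambda\to\F^r$ for each $v$.
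For each edge, the $v$-coordinate of $\Phi_u$ must have the same law as $\Phi_v$.

\section{Explicit Clusters for Arbitrary Tanner Graphs \label{sec:cl}}
Consider Tanner graphs with variable degrees at most $\dv$ and check degrees at most $\dc$.
Give the edges at each variable node distinct numbers $\sigma(u,v)\in[0;\dv-1]$, and the edges at each check node distinct numbers $\tau(u,v)\in[1;\dc]$, in any way.
The cluster of an edge will depend only on these two numbers.

\subsection{Rank Inequality}
\begin{theorem} \label{the:rank}
Let $\dv,\dc,\ell$ be positive integers, let $\beta>1$ and let $0<\gamma<\beta$.
There are integers $r\le p\le\beta r$ and full-rank $p\times r$ matrices $h^{(\sigma,\tau)}$, depending only on these parameters, with the following property.
On every Tanner graph as above, with $h_{u,v}=h^{(\sigma(u,v),\tau(u,v))}$, every consistent family on a space of dimension at most $\ell$ satisfies
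\begin{equation}
 \gamma\sum_u\E[\rank\Phi_u]\le\sum_v\E[\rank\Phi_v]. \label{eq:rank}
\end{equation}
\end{theorem}

In particular, the support $T$ of any codeword satisfies
\begin{equation}
 \gamma|\Nb(T)|\le|T|. \label{eq:hall}
\end{equation}
Conversely, if $|T|>\beta|\Nb(T)|$, then counting equations shows that $T$ supports a nonzero codeword for any clusters with $p\le\beta r$.

The construction uses one component code of constant size, which can be found by exhaustive search.
\begin{lemma} \label{lem:comp}
Let $n,b,\ell$ be positive integers and let $s=\ell^2n+\ell$.
There is a linear map $H:(\F^s)^n\to\F^{sb}$ such that every subspace $W\subseteq\ker H$ of dimension at most $\ell$ satisfies
\begin{equation}
 \sum_{i=1}^n\dim\pi_i(W)\ge b\dim W, \label{eq:comp}
\end{equation}
where $\pi_i$ is the projection onto the $i$-th block.
\end{lemma}
\begin{IEEEproof}
The space $\F^k$ has at most $2^{k^2}$ subspaces.
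A linear map $\F^k\to\F^s$ of rank $\rho$ with a given kernel can be chosen in at most $2^{s\rho}$ ways.
Hence at most $2^{k^2n+s(kb-1)}$ injective linear maps $\phi:\F^k\to(\F^s)^n$ satisfy $\sum_i\rank(\pi_i\phi)\le kb-1$.
For each of them, a uniformly random $H$ satisfies $H\phi=0$ with probability $2^{-skb}$.
Summing over $k\in[1;\ell]$, we see that \eqref{eq:comp} fails with probability at most $\ell\,2^{\ell^2n-s}<1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{the:rank}]
Firstly, we define the clusters.
Choose integers $a,b$, and then an integer $L$, such that
\begin{equation*}
 \max\{a,\ \gamma(a+\ell^2\dv^3)\}<b<\beta a,\qquad b(L+a\dv)\le\beta aL.
\end{equation*}
This is possible for large $a$ and $L$.
Apply Lemma \ref{lem:comp} with $n=a\dc$.
Index the $n$ blocks by the pairs $(\tau,j)\in[1;\dc]\times[0;a-1]$, and let $H_{\tau,j}$ be the corresponding $sb\times s$ submatrix of $H$.

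Put $r=saL$ and $p=sb(L+a\dv)$, so that $r\le p\le\beta r$.
We regard a symbol as an $a$-tuple $(x_0,\dots,x_{a-1})$ of polynomials of degree less than $L$ in an indeterminate $D$, with coefficients in $\F^s$.
We call $x_j$ the $j$-th {\it thread}.
Define
\begin{equation}
 h^{(\sigma,\tau)}(x_0,\dots,x_{a-1}):=\sum_{j=0}^{a-1}D^{j\sigma}H_{\tau,j}\,x_j(D). \label{eq:cluster}
\end{equation}
The right side has degree less than $L+a\dv$ and coefficients in $\F^{sb}$, so it is a vector of $p$ bits.

For a word $({\bs x}_v)_{v\in\Nb(u)}$, let its {\it shifted form} be the polynomial with coefficients in $(\F^s)^n$ whose block $(\tau(u,v),j)$ is $D^{j\sigma(u,v)}x_{v,j}(D)$.
Unused blocks are zero.
The word lies in $C_u$ exactly when every coefficient of its shifted form lies in $\ker H$.
By \eqref{eq:comp} with $\dim W=1$, a nonzero vector of $\ker H$ has at least $b$ nonzero blocks.
A single symbol occupies only $a<b$ blocks, so every cluster is injective.

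Secondly, we distribute the rank at a check node among its edges.
Fix a linear map $\Phi_u:\Lambda\to C_u$, where $\dim\Lambda\le\ell$.
For $z\ge0$, let $\Lambda_{u,z}$ be the space of $\alpha\in\Lambda$ for which the shifted form of $\Phi_u(\alpha)$ is divisible by $D^z$.
Taking the coefficient of $D^z$ is a linear map on $\Lambda_{u,z}$ with kernel $\Lambda_{u,z+1}$.
Let $W_{u,z}\subseteq\ker H$ be its image.
The spaces $\Lambda_{u,z}$ decrease from $\Lambda$ to $\ker\Phi_u$, so
\begin{equation}
 \sum_z\dim W_{u,z}=\rank\Phi_u. \label{eq:graded}
\end{equation}
Define the {\it charge} of the edge $(u,v)$ by
\begin{equation*}
 q_{u,v}(\Phi_u):=\sum_{j=0}^{a-1}\sum_z\dim\pi_{\tau(u,v),j}(W_{u,z}).
\end{equation*}
Equations \eqref{eq:comp} and \eqref{eq:graded} give
\begin{equation}
 \sum_{v\in\Nb(u)}q_{u,v}(\Phi_u)\ge b\rank\Phi_u. \label{eq:check}
\end{equation}

Thirdly, we bound the charge that reaches a variable node $v$.
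Fix maps $\Phi_u$, $u\in\Nb(v)$, all having the same $v$-coordinate $\Phi_v$, and write $\sigma_u=\sigma(u,v)$.
Let $P_j$ be the space of $j$-th threads of the symbols in $\Phi_v(\Lambda)$.
For $z\ge0$, let $P_{j,z}$ be the space of coefficients of $D^z$ in those elements of $P_j$ that are divisible by $D^z$.
For $z<0$, put $P_{j,z}=\{0\}$.
As in \eqref{eq:graded},
\begin{equation}
 \sum_z\dim P_{j,z}=\dim P_j\le\rank\Phi_v. \label{eq:thread}
\end{equation}
The definitions also give
\begin{equation}
 \pi_{\tau(u,v),j}(W_{u,z})\subseteq P_{j,\,z-j\sigma_u}. \label{eq:incl}
\end{equation}

Let $Z$ be the set of pairs $(u,z)$ with $u\in\Nb(v)$ and $W_{u,z}\ne\{0\}$.
By \eqref{eq:graded}, $|Z|\le\ell\dv$.
Call $j$ {\it exceptional} if two different pairs in $Z$ have the same value of $z-j\sigma_u$.
Such pairs must have different $u$, and hence different $\sigma_u$, so two given pairs collide for at most one $j$.
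There are therefore at most $\ell^2\dv^2$ exceptional threads.

By \eqref{eq:thread} and \eqref{eq:incl}, any thread contributes at most $\rank\Phi_v$ to each single charge, and thus at most $\dv\rank\Phi_v$ in total.
For a thread that is not exceptional, the indices $z-j\sigma_u$ are distinct over all of $Z$, so its total contribution is at most $\rank\Phi_v$.
Hence
\begin{equation}
 \sum_{u\in\Nb(v)}q_{u,v}(\Phi_u)\le(a+\ell^2\dv^3)\rank\Phi_v. \label{eq:var}
\end{equation}

Finally, take a consistent family.
For a fixed $v$, we can couple the maps $\Phi_u$, $u\in\Nb(v)$, so that their $v$-coordinates coincide: draw $\Phi_v$ first, and then draw each $\Phi_u$ conditionally on it.
Thus \eqref{eq:var} holds in expectation, as does \eqref{eq:check}.
Summing the expected charges over all edges gives
\begin{equation*}
 b\sum_u\E[\rank\Phi_u]\le(a+\ell^2\dv^3)\sum_v\E[\rank\Phi_v].
\end{equation*}
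The choice of $b$ now gives \eqref{eq:rank}.
\end{IEEEproof}

\subsection{Correction of Adversarial Errors}
The following theorem makes no assumption on the girth or the expansion of the graph.
\begin{theorem} \label{the:lp}
Use the clusters of Theorem \ref{the:rank} on any Tanner graph with degrees at most $\dv$ and $\dc$.
Suppose that a codeword ${\bs x}$ is received with arbitrary errors on a set $E$ and erasures on a disjoint set $F$.
If
\begin{equation}
 2|T\cap E|+|T\cap F|<\gamma|\Nb(T)| \label{eq:cond}
\end{equation}
for every nonempty $T\subseteq E\cup F$, then ${\bs x}$ is the unique minimizer of the LP decoder.
\end{theorem}
\begin{IEEEproof}
By linearity, we may assume ${\bs x}={\bs 0}$.
Take any other pseudo-codeword, and put $f_v=\Pr[X_v\ne{\bs 0}]$ and $g_u=\Pr[X_u\ne{\bs 0}]$.
Then $f$ is not identically zero, and $g_u\ge f_v$ on every edge.
Theorem \ref{the:rank} with $\Lambda=\F$ and $\Phi_u(1)=X_u$ gives $\gamma\sum_ug_u\le\sum_vf_v$.

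Compared with ${\bs x}$, the cost increases by $f_v$ at a correctly received symbol, and decreases by at most $f_v$ at an erroneous one.
The total increase is therefore at least
\begin{equation*}
 G:=\sum_vf_v-2\sum_{v\in E}f_v-\sum_{v\in F}f_v.
\end{equation*}
If $f$ vanishes on $E\cup F$, then $G>0$.
Otherwise, put $T_\theta=\{v\in E\cup F\mid f_v>\theta\}$.
Every $u\in\Nb(T_\theta)$ has $g_u>\theta$, so
\begin{equation*}
 G\ge\int_0^1\Bigl(\gamma|\Nb(T_\theta)|-2|T_\theta\cap E|-|T_\theta\cap F|\Bigr)\,d\theta.
\end{equation*}
By \eqref{eq:cond}, the integrand is nonnegative, and it is positive for all small $\theta$.
Hence $G>0$.
\end{IEEEproof}

\begin{remark}
Condition \eqref{eq:cond} cannot be relaxed for general graphs, apart from the arbitrarily small difference $\beta-\gamma$.
For a graph with one check node it reads $2|E|+|F|<\gamma$.
On that graph, with any clusters such that $p\le\beta r$, every set of more than $\beta$ symbols supports a nonzero codeword.
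\end{remark}

\section{Asymptotic Analysis \label{sec:as}}
In this section we fix $\dv\ge2$ and $R\in(0,1)$.
Recall $\Delta$ from Eq.~\eqref{eq:Delta}, and put
\begin{equation*}
 \Delta_{\mathrm{LP}}:=\bigl((1-R)/2\bigr)^{\dv/(\dv-1)}.
\end{equation*}

\subsection{Optimal Distance and List Decoding Radius}
The upper bound is a shortening argument of a familiar kind; see \cite{Frolov} for related bounds.
\begin{theorem} \label{the:upper}
For every $\varepsilon>0$ there are $c>0$ and $M_0$ such that the following holds.
Every cluster LDPC code with column weight at most $\dv$, design rate at least $R$ and $M\ge M_0$ check nodes has at least $2^{crN}$ codewords supported on one set of at most $(\Delta+\varepsilon)N+1$ symbols.
The check degrees, the cluster size and the clusters are arbitrary.
\end{theorem}
\begin{IEEEproof}
Choose $\theta<1$ with $\Delta<\theta^{\dv}<\Delta+\varepsilon$.
Then $\theta^{\dv}>(1-R)\theta$.
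Let $U$ be a uniformly random set of $\lceil\theta M\rceil$ check nodes.
For large $M$, a given variable node has all its neighbors in $U$ with probability at least $\theta':=(\theta-\dv/M)^{\dv}$.
Hence, for some $U$, there is a set $T$ of $\lceil\theta'N\rceil$ variable nodes with $\Nb(T)\subseteq U$.
The codewords supported on $T$ form a space of dimension at least
\begin{equation*}
 r|T|-p|U|\ge rN\bigl\{\theta'-(1-R)(\theta+1/M)\bigr\}.
\end{equation*}
The expression in braces has a positive limit as $M\to\infty$.
\end{IEEEproof}

Thus, as $M\to\infty$, neither the normalized distance nor the normalized radius of list decoding with subexponential lists can exceed $\Delta$.
Our main result is that both bounds are attained.
\begin{theorem} \label{the:main}
For every $\dv\ge2$, $R\in(0,1)$ and $\varepsilon\in(0,\Delta)$, there are constants $\dc,p,r$ and an infinite family of $(\dv,\dc)$-regular cluster LDPC codes with cluster size $(p,r)$ and design rate at least $R$.
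The codes are constructible in deterministic polynomial time and have the following properties.
\begin{enumerate}
\item The minimum distance is at least $(\Delta-\varepsilon)N$.
\item The LP decoder corrects every pattern of at most $(\Delta_{\mathrm{LP}}-\varepsilon)N$ errors.
\item Every word ${\bs y}$ has at most $\lceil2/\varepsilon\rceil$ codewords within distance $(\Delta-\varepsilon)N$.
\item A deterministic algorithm finds all these codewords in time $N^{O(1)}$, where the exponent depends on $\dv$, $R$ and $\varepsilon$.
\end{enumerate}
\end{theorem}
The proof occupies the next four subsections.

\subsection{Construction and Minimum Distance}
We use the graphs of Lubotzky, Phillips and Sarnak \cite{LPS}.
For every $d$ such that $d-1$ is a prime congruent to $1$ modulo $4$, they give an infinite family of $d$-regular graphs, constructible in polynomial time, with girth tending to infinity.
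The normalized adjacency matrix $A$ of each graph has norm at most $\lambda:=2/\sqrt d$ on the vectors orthogonal to the constants.
Let $\Gamma$ be such a graph with $M$ vertices and girth greater than $\dv$.
Note that $1/M\le1/d\le\lambda$.

The check nodes are the vertices of $\Gamma$.
The variable nodes are the paths of $\Gamma$ with $\dv$ vertices, a path being identified with its reverse.
Each path is joined to its vertices.
This Tanner graph is regular with $\dc=\dv d(d-1)^{\dv-2}/2$.
A uniformly random oriented path is a uniformly random walk with $\dv$ vertices, conditioned not to backtrack.
The event on which we condition has probability at least $1-\dv/d$.

Put $\ell=\lceil2/\varepsilon\rceil$, and fix a rational number $\zeta$ with $0<\zeta\le\Delta_{\mathrm{LP}}/4$.
We use the clusters of Theorem \ref{the:rank} with this $\ell$ and with
\begin{equation*}
 \beta=(1-R)\dc/\dv,\qquad \gamma=(1-1/d)\beta.
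\end{equation*}
The design rate is then at least $R$.
Define
\begin{align*}
 \kappa&:=\gamma M/N=(1-1/d)(1-R), &
 \eta&:=\dv\,\ell\,2^{\dv\ell^2+\ell+4}\lambda,\\
 \delta_0&:=\kappa\bigl(\kappa-\ell\eta/\zeta\bigr)^{1/(\dv-1)}, &
 \delta_\nu&:=\frac{\kappa}{\nu}\biggl[\Bigl(\frac{(1-\dv/d)\kappa}{\nu}\Bigr)^{1/(\dv-1)}-\lambda\biggr]\quad(\nu=1,2).
\end{align*}
As $d\to\infty$, we have $\eta\to0$, $\delta_0\to\Delta$, $\delta_1\to\Delta$ and $\delta_2\to\Delta_{\mathrm{LP}}$.
Fix $d$ so large that $d>\dv$, $\beta>1$, $\kappa>\ell\eta/\zeta$ and
\begin{equation}
 \delta_0,\delta_1\ge\Delta-\varepsilon/2,\qquad
 \delta_1\ge\delta_2>\max\{2\zeta,\ \Delta_{\mathrm{LP}}-\varepsilon\}. \label{eq:param}
\end{equation}
Since $\ell\varepsilon/2\ge1>\Delta-\varepsilon$, we also have
\begin{equation}
 \ell\,\delta_0>(\ell+1)(\Delta-\varepsilon). \label{eq:gap}
\end{equation}

\begin{lemma} \label{lem:exp}
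Let $\nu\in\{1,2\}$.
A nonempty set $T$ of variable nodes with $\nu|T|\ge\gamma|\Nb(T)|$ has size at least $\delta_\nu N$.
\end{lemma}
\begin{IEEEproof}
Put $\theta=|\Nb(T)|/M$, and let $\Pi$ be the projection onto the coordinates in $\Nb(T)$.
Splitting $A$ into its action on the constants and on their complement gives $\|\Pi A\Pi\|\le\theta+\lambda$.
Hence a random walk with $\dv$ vertices stays in $\Nb(T)$ with probability at most $\theta(\theta+\lambda)^{\dv-1}$.
Every path in $T$ stays in $\Nb(T)$, so
\begin{equation*}
 \frac{\kappa\theta}{\nu}\le\frac{|T|}{N}\le\frac{\theta(\theta+\lambda)^{\dv-1}}{1-\dv/d}.
\end{equation*}
The outer terms give a lower bound on $\theta$.
Substituting it into the first inequality proves the lemma.
\end{IEEEproof}

By \eqref{eq:hall} and Lemma \ref{lem:exp}, the minimum distance is at least $\delta_1N$.
By Theorem \ref{the:lp} and Lemma \ref{lem:exp}, the LP decoder corrects any pattern of fewer than $\delta_2N$ errors.
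This proves parts 1 and 2 of Theorem \ref{the:main}.

\subsection{Ranks of Local Distributions}
For list decoding we need pseudo-codewords that respect the expansion of $\Gamma$.
An {\it $n$-local distribution} specifies a law of $X_S=(X_u)_{u\in S}\in\prod_{u\in S}C_u$ for every set $S$ of at most $n$ check nodes.
These laws must be consistent under marginalization, and any two words $X_u,X_{u'}$ must agree almost surely on their common variable nodes.
We write $X_v$ for the common value at $v$.

Let $\mathcal{W}_j$ be the set of walks in $\Gamma$ with $j$ vertices, so that $\mathcal{W}_1$ is the set of check nodes.
A {\it site} is an element of $\mathcal{W}_1\cup\dots\cup\mathcal{W}_{\dv-1}$.
For a site $\omega=(u_1,\dots,u_j)$, put $X_\omega=(X_{u_1},\dots,X_{u_j})$.
It takes at most $Q:=2^{\dv\dc r}$ values.
Let $Y$ be the matrix, indexed by the pairs of a site and a value, with entries
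\begin{equation*}
 Y_{(\omega,\xi),(\omega',\xi')}=\Pr[X_\omega=\xi,\ X_{\omega'}=\xi'].
\end{equation*}
We call a $2\dv$-local distribution {\it mixing} if it satisfies the following two conditions.
\begin{enumerate}
\item[(M1)] The matrix $Y+I/Q$ is positive semidefinite.
\item[(M2)] For each $j\in[1;\dv-1]$, the total variation distance between the law of $(X_\omega,X_u)$ and the product of its marginals is at most $1/d$, on average over independent uniform $\omega\in\mathcal{W}_j$ and $u\in\mathcal{W}_1$.
\end{enumerate}
Every codeword is mixing.

For the rest of this subsection, let $X^0,\dots,X^k$ be $k+1$ mixing local distributions, where $1\le k\le\ell$.
On each set $S$ we take them to be independent.
Let $\Lambda$ be the $k$-dimensional space of even-weight vectors in $\F^{k+1}$, and define
\begin{equation*}
 \Phi_u(\alpha)=\sum_i\alpha_iX^i_u,\qquad \Phi_v(\alpha)=\sum_i\alpha_iX^i_v,\qquad K_u=\ker\Phi_u\subseteq\Lambda.
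\end{equation*}
This is a consistent family.
Let $\varpi$ be the law of $K_u$ when $u$ is also chosen uniformly at random.
The next lemma says that the kernels along a walk are nearly independent.
Its error term does not involve the cluster size, which is why $d$ could be fixed before $p$ and $r$.

\begin{lemma} \label{lem:mix}
For a uniformly random walk $(u_1,\dots,u_{\dv})$ and any subspaces $B_1,\dots,B_{\dv}$ of $\Lambda$,
\begin{equation*}
 \Pr[K_{u_j}=B_j\text{ for all }j]\le\prod_{j=1}^{\dv}\varpi(B_j)+\dv2^{\ell+3}\lambda.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $p_j$ be the probability that the first $j$ equalities hold.
Since $p_1=\varpi(B_1)$, it suffices to prove $p_{j+1}\le p_j\varpi(B_{j+1})+2^{\ell+3}\lambda$ for $j<\dv$.

By (M1), there are vectors $e^i_{\omega,\xi}$ whose Gram matrix is the matrix $Y+I/Q$ of $X^i$.
For fixed $i$ and $\omega$ they are orthogonal, and their squared norms sum to at most $2$.
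To an event determined by $(X^0_\omega,\dots,X^k_\omega)$, we attach the sum of the vectors $e^0_{\omega,\xi_0}\otimes\dots\otimes e^k_{\omega,\xi_k}$ over the outcomes in the event.
This sum has squared norm at most $2^{k+1}$.
For events at two different sites, the inner product of the attached vectors is the probability that both occur.

For $\omega\in\mathcal{W}_j$, let $\phi_\omega$ be the vector of the event that the kernels along $\omega$ are $B_1,\dots,B_j$.
Let $\psi_u$ be the vector of the event $K_u=B_{j+1}$.
Let $\bar\phi_w$ be the average of $\phi_\omega$ over the walks ending at the vertex $w$.
The graph has no loops, so
\begin{equation*}
 p_{j+1}=\frac1M\sum_{w,u}A_{w,u}\langle\bar\phi_w,\psi_u\rangle
 \le\E_{\omega,u}\langle\phi_\omega,\psi_u\rangle+2^{k+1}\lambda,
\end{equation*}
where $\omega$ and $u$ are independent and uniform on the right side.
The inequality is the spectral bound on $A$, applied to each coordinate of the vectors, followed by the Cauchy--Schwarz inequality.

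The sites $\omega$ and $u$ coincide with probability at most $1/M$.
Replacing the inner product by the probability of both events therefore costs at most $2^{k+1}/M$.
Total variation distance is subadditive over independent products.
Hence, by (M2), replacing that probability by the product of the two probabilities costs at most $(k+1)/d$ on average.
The average of the product is $p_j\varpi(B_{j+1})$, and the three errors sum to at most $2^{\ell+3}\lambda$.
\end{IEEEproof}

\begin{lemma} \label{lem:design}
Suppose that $\frac1M\sum_u\Pr[\Phi_u(\alpha)\ne{\bs 0}]\ge\zeta$ for every nonzero $\alpha\in\Lambda$.
Then
\begin{equation*}
 \frac1N\sum_v\E[\rank\Phi_v]\ge k\,\delta_0.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
For a subspace $W\subseteq\Lambda$, put
\begin{equation*}
 \rho_{\mathrm c}(W)=\frac1M\sum_u\E[\rank\Phi_u|_W],\qquad
 \rho_{\mathrm v}(W)=\frac1N\sum_v\E[\rank\Phi_v|_W].
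\end{equation*}
Theorem \ref{the:rank} gives
\begin{equation}
 \kappa\,\rho_{\mathrm c}(W)\le\rho_{\mathrm v}(W). \label{eq:cv}
\end{equation}
Let $\theta$ be the minimum of $\rho_{\mathrm c}(W)/\dim W$ over the nonzero subspaces, and from now on let $W$ attain it.
The hypothesis gives $\theta\ge\zeta/\ell$.
If $K$ has law $\varpi$, then every subspace $B\subseteq\Lambda$ satisfies
\begin{equation}
 \E[\dim(K\cap B)]=\dim B-\rho_{\mathrm c}(B)\le(1-\theta)\dim B, \label{eq:stable}
\end{equation}
with equality for $B=W$.

Let $K_1,\dots,K_{\dv}$ be independent with law $\varpi$.
Put $S_0=\{0\}$ and $S_j=S_{j-1}+(K_j\cap W)$.
Then
\begin{equation*}
 \dim S_j-\dim S_{j-1}=\dim(K_j\cap W)-\dim(K_j\cap S_{j-1}).
\end{equation*}
By \eqref{eq:stable}, the conditional expectation of this difference given $S_{j-1}$ is at least $(1-\theta)(\dim W-\dim S_{j-1})$.
Each step thus multiplies the expected codimension in $W$ by at most $\theta$, and
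\begin{equation}
 \E[\dim W-\dim S_{\dv}]\le\theta^{\dv}\dim W. \label{eq:codim}
\end{equation}

Now let $v$ be a path $(u_1,\dots,u_{\dv})$.
The kernel of $\Phi_v$ contains every $K_{u_j}$, so
\begin{equation*}
 \rank\Phi_v|_W\le\dim W-\dim\sum_j(K_{u_j}\cap W).
\end{equation*}
The right side lies in $[0;\ell]$ and depends only on the tuple of kernels, which has at most $2^{\dv\ell^2}$ values.
Passing from a random path to a random walk changes its expectation by at most $\ell\dv/d$.
Lemma \ref{lem:mix} and \eqref{eq:codim} therefore give
\begin{equation*}
 \rho_{\mathrm v}(W)\le\theta^{\dv}\dim W+\ell\,2^{\dv\ell^2}\dv2^{\ell+3}\lambda+\ell\dv/d
 \le\theta^{\dv}\dim W+\eta.
\end{equation*}
Together with \eqref{eq:cv}, this yields $\kappa\theta\le\theta^{\dv}+\eta$.
Dividing by $\theta\ge\zeta/\ell$, we obtain $\theta^{\dv-1}\ge\kappa-\ell\eta/\zeta$.
Applying \eqref{eq:cv} to the whole of $\Lambda$ gives $\rho_{\mathrm v}(\Lambda)\ge\kappa\theta k\ge k\delta_0$.
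\end{IEEEproof}

\subsection{List Size}
A nonzero codeword is nonzero on a fraction at least $\delta_1>\zeta$ of the variable nodes.
By regularity, its restriction is nonzero on at least the same fraction of the check nodes.
Lemma \ref{lem:design} therefore applies to any $k+1$ affinely independent codewords.
It shows that every subspace $V\subseteq C$ of dimension $k\le\ell$ satisfies
\begin{equation}
 \sum_v\dim V_v\ge k\,\delta_0N, \label{eq:sd}
\end{equation}
where $V_v$ is the projection of $V$ onto the symbol $v$.
We now follow \cite{CZ}.

\begin{lemma} \label{lem:list}
For every word ${\bs y}$ and every nonempty set $\mathcal{L}$ of at most $\ell+1$ codewords,
\begin{equation*}
 \sum_{{\bs x}\in\mathcal{L}}\dist({\bs x},{\bs y})\ge(|\mathcal{L}|-1)\,\delta_0N.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Put $\mathcal{A}_v=\{{\bs x}\in\mathcal{L}\mid{\bs x}_v={\bs y}_v\}$ and write $z^+=\max\{z,0\}$.
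The left side equals $|\mathcal{L}|N-\sum_v|\mathcal{A}_v|$, so it suffices to prove
\begin{equation}
 \sum_v(|\mathcal{A}_v|-1)^+\le(1-\delta_0)(|\mathcal{L}|-1)N. \label{eq:agree}
\end{equation}
We use induction on $|\mathcal{L}|$, the case $|\mathcal{L}|=1$ being trivial.

Choose ${\bs x}^0,\dots,{\bs x}^k\in\mathcal{L}$ forming an affine basis of the affine span of $\mathcal{L}$, and let $V$ be the span of their differences.
Let $\mathcal{L}_i$ consist of the elements of $\mathcal{L}$ that lie in the affine span of ${\bs x}^0,\dots,{\bs x}^i$ but not in that of ${\bs x}^0,\dots,{\bs x}^{i-1}$.
These $k+1\ge2$ nonempty sets partition $\mathcal{L}$, and elements taken from different sets are affinely independent.
If $\mathcal{A}_v$ meets $m_v$ of the sets, then $(m_v-1)^+\le k-\dim V_v$.
Moreover,
\begin{equation*}
 (|\mathcal{A}_v|-1)^+=(m_v-1)^++\sum_i(|\mathcal{A}_v\cap\mathcal{L}_i|-1)^+.
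\end{equation*}
Sum over $v$, and apply \eqref{eq:sd} to the first term and the induction hypothesis to the others.
Since $k+\sum_i(|\mathcal{L}_i|-1)=|\mathcal{L}|-1$, we obtain \eqref{eq:agree}.
\end{IEEEproof}

By Lemma \ref{lem:list} and \eqref{eq:gap}, no ball of radius $(\Delta-\varepsilon)N$ contains $\ell+1$ codewords.
This proves part 3 of Theorem \ref{the:main}.

\subsection{List Decoder}
The decoder uses the following search procedure.
\begin{lemma} \label{lem:search}
There is a deterministic polynomial-time algorithm whose input is a system of rational linear inequalities in the numbers $\Pr[X_u=\xi]$.
It either returns a mixing local distribution that satisfies the system, or correctly reports that no codeword satisfies it.
\end{lemma}
\begin{IEEEproof}
Fix an integer $t\ge\dv^4d^2\ln Q$.
Consider the $\dv(t+2)$-local distributions that satisfy the system conditionally on each event $X_S=\chi$ of positive probability with $|S|\le\dv t$.
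After multiplication by $\Pr[X_S=\chi]$, these conditions are linear.
They define a rational polytope of polynomial size.
Let $Y^{S,\chi}$ be the matrix with entries $\Pr[X_S=\chi,\ X_\omega=\xi,\ X_{\omega'}=\xi']$.
The least eigenvalue among all these matrices is a concave function on the polytope.

If the polytope is nonempty, the ellipsoid method, applied in its affine hull, finds in polynomial time a rational point of it at which this function is within $Q^{-t-1}/4$ of its maximum \cite{GLS}.
A codeword satisfying the system gives a point of the polytope at which all the matrices are positive semidefinite.
We may therefore report failure unless we obtain a point with
\begin{equation}
 Y^{S,\chi}+\tfrac12Q^{-t-1}I\succeq0\quad\text{for all }S,\chi. \label{eq:psd}
\end{equation}

We claim that, for such a point, some conditioning is mixing.
Draw sites $\omega,\omega',\omega_1,\omega_2,\dots$ independently, each by choosing $j\in[1;\dv-1]$ uniformly and then a uniform element of $\mathcal{W}_j$.
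For $i\in[0;t]$, let $\mathsf{H}_i$ be the average conditional entropy of $X_\omega$ given $X_{\omega_1},\dots,X_{\omega_i}$.
Then $0\le\mathsf{H}_i\le\ln Q$, and $\mathsf{H}_i-\mathsf{H}_{i+1}$ is the average of the mutual information $I(X_\omega;X_{\omega'}\mid X_{\omega_1},\dots,X_{\omega_i})$.
Hence some set $S$, consisting of the vertices of fewer than $t$ sites, satisfies
\begin{equation*}
 \E_{\omega,\omega'}\,I(X_\omega;X_{\omega'}\mid X_S)\le(\ln Q)/t.
\end{equation*}
By Markov's inequality, the values $\chi$ with $\E_{\omega,\omega'}I(X_\omega;X_{\omega'}\mid X_S=\chi)\le2(\ln Q)/t$ have total probability at least $1/2$.
One of them has probability at least $Q^{-t}/2$.

Condition on this value.
Equation \eqref{eq:psd} gives (M1).
By the inequalities of Pinsker and Jensen, the average total variation distance between the law of $(X_\omega,X_{\omega'})$ and the product of its marginals is at most $\sqrt{(\ln Q)/t}\le1/(\dv^2d)$.
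Each pair of walk lengths has probability at least $1/\dv^2$, so (M2) follows.
The algorithm finds a suitable pair $(S,\chi)$ by testing all of the polynomially many candidates.
\end{IEEEproof}

Given ${\bs y}$, the decoder proceeds as follows.
\begin{enumerate}
\item For $i=0,1,2,\dots$, it uses Lemma \ref{lem:search} to look for a mixing local distribution $X^i$ such that
\begin{align}
 \sum_v\Pr[X^i_v\ne{\bs y}_v]&\le\lfloor(\Delta-\varepsilon)N\rfloor, \label{eq:near}\\
 \frac1M\sum_u\Pr\Bigl[X^i_u\ne\sum_{j\in J}X^j_u\Bigr]&\ge\zeta
 \quad\text{for all }J\subseteq[0;i-1]\text{ of odd size}. \label{eq:far}
\end{align}
Different superscripts are independent, so these conditions are linear in the law of $X^i$.
The loop stops at the first index $i$ for which failure is reported.
\item For every $J\subseteq[0;i-1]$ of odd size, it forms the word ${\bs z}^J$ whose symbol at $v$ is a most likely value of $\sum_{j\in J}X^j_v$.
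It then runs the LP decoder on ${\bs z}^J$.
\item It outputs those results that are codewords within distance $(\Delta-\varepsilon)N$ of ${\bs y}$.
\end{enumerate}

\begin{IEEEproof}[Proof of part 4 of Theorem \ref{the:main}]
We first show that the loop stops with $i\le\ell$.
Suppose that $X^0,\dots,X^\ell$ are all found.
The support of a nonzero even-weight vector $\alpha$ consists of its largest index and an odd set of smaller indices.
Thus \eqref{eq:far} is the hypothesis of Lemma \ref{lem:design} with $k=\ell$.
Since $\alpha$ has even weight, $\Phi_v(\alpha)=\sum_i\alpha_i(X^i_v-{\bs y}_v)$.
Hence $\rank\Phi_v$ is at most the number of $i$ with $X^i_v\ne{\bs y}_v$.
Lemma \ref{lem:design} and \eqref{eq:near} give
\begin{equation*}
 \ell\,\delta_0\le\frac1N\sum_v\E[\rank\Phi_v]\le(\ell+1)(\Delta-\varepsilon),
\end{equation*}
which contradicts \eqref{eq:gap}.
The decoder therefore makes a constant number of calls to polynomial-time procedures.

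Next, let ${\bs x}$ be a codeword within distance $(\Delta-\varepsilon)N$ of ${\bs y}$.
It satisfies \eqref{eq:near}.
Since failure was reported, it violates \eqref{eq:far} for some $J$.
Averaging over the edges of the regular Tanner graph gives
\begin{equation*}
 \frac1N\sum_v\Pr\Bigl[{\bs x}_v\ne\sum_{j\in J}X^j_v\Bigr]<\zeta.
\end{equation*}
Wherever ${\bs z}^J_v\ne{\bs x}_v$, the probability in this sum is at least $1/2$.
By \eqref{eq:param}, $\dist({\bs z}^J,{\bs x})<2\zeta N<\delta_2N$.
The LP decoder therefore recovers ${\bs x}$ from ${\bs z}^J$.
\end{IEEEproof}

\begin{remark}
The optimality in Theorems \ref{the:upper} and \ref{the:main} refers to the design rate.
A code with linearly dependent checks can have a larger true rate, and Theorem \ref{the:upper} does not bound that rate.
We also make no claim of optimality for the bit distance.
\end{remark}

\subsection{Numerical Examples}
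Table \ref{tab} lists the limiting values at design rate $1/2$.
For column weight two, the list decoding radius rises from $1/16$ to $1/4$.
The LP decoder alone reaches $1/16$, which equals the whole distance given by Eq.~\eqref{eq:old}.
As the column weight grows, the value \eqref{eq:old} tends to zero, whereas $\Delta$ tends to the Singleton bound $1-R$ and $\Delta_{\mathrm{LP}}$ tends to half of it.
The constants in our proofs are very large, so these limits are not estimates for practical cluster sizes.

\begin{table}[h]
\caption{Limiting normalized values at design rate $R=1/2$ \label{tab}}
\centering
\begin{tabular}{c|ccc}
\hline
$\dv$ & Expander code bound \eqref{eq:old} & Distance and list decoding radius $\Delta$ & LP radius $\Delta_{\mathrm{LP}}$\\
\hline
2 & 0.0625 & 0.2500 & 0.0625\\
3 & 0.0680 & 0.3536 & 0.1250\\
4 & 0.0625 & 0.3969 & 0.1575\\
8 & 0.0421 & 0.4529 & 0.2051\\
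\hline
\end{tabular}
\end{table}

\section{Conclusion}
When the check degree and the cluster size may be arbitrarily large constants, the best normalized symbol distance and list decoding radius at column weight $\dv$ and design rate $R$ are both $(1-R)^{\dv/(\dv-1)}$.
Explicit regular cluster LDPC codes approach this value with polynomial-time list decoding.
The underlying rank inequality holds on every Tanner graph of bounded degree, where it gives a Hall-type guarantee for LP decoding of adversarial errors.
It remains open to reach the optimal radius in near-linear time, and to find how small the clusters can be.

\end{document}
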